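# The Resolution Limit for Positive Signals on the Sphere Is the Density of the Support Along Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive stream of Diracs on the sphere can be estimated from its spherical harmonic coefficients of degree at most $N$ by a convex feasibility program. We determine how large $N$ must be, for a given support, for this program to be stable in the high-degree limit. For every support, the critical degree equals, up to an absolute constant factor, the largest density of Diracs along an algebraic curve divided by the degree of the curve. For supports of vanishing areal density, only great circles matter and the threshold is exactly one Dirac per length $2\pi/N$. For these supports, knowing the locations in advance exactly halves the critical degree.

## I. Introduction

Sparse positive measures on the sphere describe collections of directions, such as fiber orientations in diffusion MRI [2]. Instruments record only their low-degree spherical harmonic coefficients. This paper asks which of these measures can be recovered stably.

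The standard guarantees assume that the Diracs are separated [3], [4], or bound their number in each resolution cell. The second condition, Rayleigh regularity, originates with Donoho [5]. Morgenshtern and Candès used it for positive signals [6], [7], and Bendory and Eldar carried it to the sphere [1].

On the line, counting points is the right test: Beurling and Kahane showed that the upper density of a separated set determines the bandwidth needed to interpolate on it [8], [9]. In two dimensions, Landau's areal density condition is necessary [10] and separation is sufficient [11], [12], but the ratio of the two bandwidths is unbounded. Even a set of zero density can carry a measure with a spectral gap [13]. The geometry of clusters is known to affect the noise exponent [14]–[16]. Those results concern one cluster or finitely many separated clusters, or they retain a bound on the number of points per cell.

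We count Diracs along algebraic curves instead. A dimension count shows that too many Diracs near one curve prevent stable recovery. We prove that this is the only obstruction, up to an absolute constant factor in the bandwidth. For sparse supports we find the threshold exactly. To our knowledge, no such geometric characterization was available on the sphere or in the plane.

The algebraic model for our result is the Cayley–Bacharach principle, which explains exact linear dependence among planar points by curves containing many of them [17], [18]. From the classical theory we borrow Beurling's weak limits, used on the sphere in [12], and Landau's dimension count.

Section II sets up the problem and Section III states the results. Section IV proves them, Section V gives examples, and Section VI concludes.

## II. Problem Formulation and Background

Let $\rho$ be the geodesic distance on $\mathbb S^2$ and $B(x,t)$ the open cap of radius $t$. Let $V_N$ be the real span of the spherical harmonics of degree at most $N$, that is, the restrictions of polynomials of degree at most $N$. By Bernstein's inequality, the $j$-th derivative of $p\in V_N$ along a geodesic is bounded by $N^j\|p\|_\infty$.

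The signal is
$$f=\sum_{w\in X}c_w\delta_w,\qquad c_w>0,$$
where $X$ is $1/L$-separated. No grid is assumed. We view measures and coefficient vectors as functionals on $V_N$, with norm
$$\|h\|_N=\sup\{|\langle h,p\rangle|:\ p\in V_N,\ \|p\|_\infty\le1\}.$$
We observe $y$ with $\|y-f\|_N\le\delta$. This holds when the low-pass noise has $L^1$ norm at most $\delta$, which is the continuous form of the assumption in [1]. The recovery program is
$$\text{find a measure } g\ge0\quad\text{subject to}\quad\|y-g\|_N\le\delta. \tag{II.1}$$
With $d(x)=\min\{1,L\rho(x,X)\}$ and $B_w=B(w,1/(2L))$, the error is
$$\operatorname{err}(g,f)=\sum_{w\in X}|g(B_w)-c_w|+\int d^2\,dg .$$
It equals $\|g-f\|_{\ell_1}$ when both measures lie on a common $1/L$-separated grid. The super-resolution factor is $\mathrm{SRF}=L/N$.

For the on-grid program with $\ell_1$ noise, Bendory and Eldar proved the following.

**Theorem II.1** ([1]). *Let $X$ be a union of $r$ sets, each $\nu r/N$-separated, where $\nu$ is a fixed constant. For large SRF, every solution satisfies $\|g-f\|_{\ell_1}\le C^rr^{2r}\,\mathrm{SRF}^{2r}\delta$.*

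We seek a condition that is also necessary. As in that theorem, the stability constant may depend on the SRF but not on $N$.

**Definition II.2.** A *family* $\mathcal X=(X_L)$ consists of a $1/L$-separated set for each large integer $L$. Given $\Omega>0$, put $N=\lfloor\Omega L\rfloor$. The family is *stable at $\Omega$* if there is $A$ such that
$$\operatorname{err}(g,f)\le A\|g-f\|_N \tag{II.2}$$
for all large $L$, all positive $f$ with support $X_L$, and all $g\ge0$. It is *oracle-stable at $\Omega$* if this holds for $g$ supported on $X_L$. The infima of these values of $\Omega$ are denoted by $\Omega_+$ and $\Omega_0$, respectively.

Stability is equivalent to all solutions of (II.1) having error $O(\delta)$, so $1/\Omega_+$ is the critical SRF. Oracle stability is equivalent to
$$\sum|a_w|\le A\Big\|\sum a_w\delta_w\Big\|_N\qquad\text{for all } a\in\mathbb R^{X_L}. \tag{II.3}$$
By the Hahn–Banach theorem, (II.3) holds exactly when every choice of signs on $X_L$ is interpolated by some $p\in V_N$ with $\|p\|_\infty\le A$. Below $\Omega_0$ no method is stable, even one that knows the support.

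## III. Main Result

A *curve of degree $k\ge1$* is the zero set in $\mathbb S^2$ of a nonzero real homogeneous polynomial of degree $k$. The curves of degree one are the great circles.

**Definition III.1.** Put
$$n(t,\beta)=\limsup_{L\to\infty}\ \sup_{x,\,k,\,Z}\ \frac1k\,\#\{w\in X_L\cap B(x,t/L):\ \rho(w,Z)<\beta/L\},$$
where $Z$ ranges over curves of degree $k$. The *curve density* of $\mathcal X$ is
$$\mathcal D=\lim_{\beta\to0}\ \limsup_{t\to\infty}\ \frac{n(t,\beta)}{2t}.$$
The *great-circle density* $\mathcal D_1$ is defined in the same way with $k=1$ only. The family is *sparse* if
$$\limsup_{L\to\infty}\ \sup_x\ \#(X_L\cap B(x,t/L))=o(t^2)\qquad(t\to\infty).$$

**Theorem III.2.** *There is an absolute constant $C$ such that every family satisfies*
$$\tfrac23\,\mathcal D\ \le\ \Omega_0\ \le\ \Omega_+\ \le\ 2\Omega_0\ \le\ C\,\mathcal D .$$

**Theorem III.3.** *Every sparse family satisfies*
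$$\Omega_+=2\pi\mathcal D_1,\qquad \Omega_0=\pi\mathcal D_1 .$$

For sparse signals, then, the Rayleigh length $2\pi/N$ is an exact limit on the average spacing along great circles. The number of Diracs per resolution cell may be arbitrarily large.

The conclusion of Theorem II.1 extends accordingly.

**Corollary III.4.** *Let the support be a union of $r$ families $\mathcal X^i$, and let it lie on a $1/L'$-separated grid, where $L'\ge L$. Suppose that $\Omega>2\sum_i\Omega_0(\mathcal X^i)$. For large $L$, every on-grid solution of (II.1) satisfies $\|g-f\|_{\ell_1}\le A(L'/N)^{2r}\delta$, with $A$ independent of $L$ and $L'$.*

The stability constants $A$ come from compactness and are not explicit.

## IV. Proof of Theorems III.2 and III.3

Instability produces a planar measure with a spectral gap. We place such a measure on the zero set of a function of controlled bandwidth. A very small bandwidth forces a dense line. Otherwise, Taylor polynomials of the function give dense algebraic curves.

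### A. Reduction to the plane

A *chart* projects an open hemisphere from the origin onto its tangent plane, identified isometrically with $\mathbb R^2$, and dilates by $L$. Charts match curves of degree $k$ with plane algebraic curves of degree at most $k$. On a fixed disc they distort $L\rho$ by a factor $1+o(1)$.

Sets are said to converge when their counting measures converge vaguely. Let $\mathcal K$ consist of all subsets of subsequential limits of chart images of $X_L$ as $L\to\infty$. Its members are $1$-separated, and it is closed under subsets, translations and limits.

Define the planar analogue of $n(t,\beta)$ by a supremum over $\mathcal K$. The planar and spherical quantities at $(t,\beta)$ are each bounded by the other at $(t+1,2\beta)$. Hence they give the same $\mathcal D$, and likewise the same $\mathcal D_1$.

Let $U$ be either the open unit disc or the square $(-1,1)^2$. A measure has *gap $\Omega$* if its distributional Fourier transform vanishes on $\Omega U$. Let $\mathcal M(\Omega)$ be the set of complex measures $\mu=\sum a_w\delta_w$ with gap $\Omega$, support in $\mathcal K$, and $|a_w|\le1$. This set is translation invariant and vaguely compact. Put
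$$\Gamma=\sup\{\Omega>0:\ \mathcal M(\Omega)\neq\{0\}\},\qquad\sup\emptyset=0 .$$
Pairing $\mu$ with a narrow band-limited bump at an almost largest atom shows that $\Gamma<\infty$.

**Theorem IV.1.**

*(a) If $U$ is the square, then $\Gamma\le C\mathcal D$ with an absolute constant $C$.*

*(b) If $U$ is the disc and the family is sparse, then $\Gamma\le\pi\mathcal D_1$.*

A function has *bandwidth $\tau$* if its spectrum lies in $\{|\xi|\le\tau\}$, and $PW_\tau$ is the space of such functions in $L^2(\mathbb R^2)$. Multiplication by a Schwartz function of bandwidth $\epsilon$ lowers a gap by at most $\epsilon$. For $1$-separated $\Lambda$ we use the Plancherel–Pólya inequality $\|F\|_{\ell^2(\Lambda)}\le C_\tau\|F\|_2$ and its dual, Bessel's inequality $\|\hat\mu\|_{L^2(\Omega U)}\le C_\Omega\|a\|_2$.

The reproducing kernel of $PW_\tau$ equals $\tau^2/(4\pi)$ on the diagonal. For a subspace $E$, the diagonal of its kernel integrates to $\dim E$. Hence, outside a set of area at most $8\pi\dim E/\tau^2$, each $x$ admits $F\in PW_\tau$ with
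$$F\perp E,\qquad\|F\|_2=1,\qquad|F(x)|^2\ge\tau^2/(8\pi). \tag{IV.1}$$
A sequence of such functions, with the points $x$ bounded, has a nonzero locally uniform subsequential limit in $PW_\tau$.

### B. A small bandwidth forces a dense line

**Lemma IV.2.** *For every $\Omega>\pi\mathcal D_1$ there is $\tau>0$ such that no nonzero $F\in PW_\tau$ vanishes on the support of a nonzero $\mu\in\mathcal M(\Omega)$.*

*Proof.* Fix $D>\mathcal D_1$ and $\pi D<\Omega'<\Omega''<\Omega$. There are $\beta\in(0,1]$ and $b$ such that
$$\#\{w\in\Lambda:\ |w-x|\le t,\ \operatorname{dist}(w,\ell)<\beta\}\le2Dt+b \tag{IV.2}$$
for all $\Lambda\in\mathcal K$, points $x$, lines $\ell$ and $t>0$. We will choose a radius $R$ and then an integer $K\ge1$, depending only on these constants. Set $\tau=(\Omega''-\Omega')/(K+4)$.

Suppose that $\mu$ and $F$ exist. Multiplying by a Schwartz function, we may assume that $\mu$ is finite and has gap $\Omega''$. Let $\Lambda$ be its support. Replacing $F$ by a suitable partial derivative, we may assume that $F$ vanishes on $\Lambda$ and that $\nabla F(w_0)\ne0$ for some $w_0\in\Lambda$. Put
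$$Z=\{z\in\mathbb C^2:F(z)=0\},\qquad S=\{z\in Z:\nabla F(z)\neq0\},$$
and $d_\Lambda(z)=\min\{1,\operatorname{dist}(z,\Lambda)\}$. Below, dot products are bilinear and norms are Hermitian.

*Step 1: a Cauchy transform on $Z$.* We use the classical Cauchy kernel of a plane curve. Let
$$P(z,w)=\int_0^1\nabla F(sz+(1-s)w)\,ds .$$
For $z\in Z\setminus\Lambda$ and $w\in\Lambda$ we have $P\cdot(z-w)=0$. Hence there is a scalar $\kappa(z,w)$ with
$$P_2=\kappa\,(z_1-w_1),\qquad P_1=-\kappa\,(z_2-w_2).$$
It satisfies $|\kappa|=|P|/|z-w|\le Ce^{\tau|\operatorname{Im}z|}/d_\Lambda(z)$. The function $\omega(z)=\sum a_w\kappa(z,w)$ is holomorphic on $S\setminus\Lambda$ and unbounded near $w_0$.

For $\xi\in\mathbb R^2$ with $|\xi|\le\Omega''-2\tau$,
$$(e^{i\xi\cdot(z-w)}-1)\kappa=i(\xi_1P_2-\xi_2P_1)\int_0^1e^{is\xi\cdot(z-w)}\,ds .$$
As a function of $w\in\mathbb R^2$, the right side is an absolutely convergent superposition of exponentials with frequencies of modulus at most $\Omega''-\tau$. So $\mu$ annihilates it, and $\omega(z)=\sum a_we^{i\xi\cdot(z-w)}\kappa(z,w)$. Taking $\xi$ in the direction of $\operatorname{Im}z$ gives
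$$|\omega(z)|\,d_\Lambda(z)\le Ce^{-(\Omega''-3\tau)|\operatorname{Im}z|}. \tag{IV.3}$$

*Step 2: an almost extremal point.* On $Z\setminus\Lambda$ define
$$W=|\omega|\,d_\Lambda\,|\nabla F|^Ke^{\Omega'|\operatorname{Im}z|}.$$
By (IV.3),
$$W\le Ce^{-\tau|\operatorname{Im}z|}\big(e^{-\tau|\operatorname{Im}z|}|\nabla F|\big)^K .$$
Thus $W$ is bounded, and it tends to zero at infinity by the Riemann–Lebesgue lemma. Rescale $\mu$ so that $\sup W=1$.

There is $z_0\in S\setminus\Lambda$ with $W(z_0)\ge1/2$ and $\operatorname{dist}(z_0,\Lambda)\le1$. Otherwise $\{W=1\}$ would be a nonempty compact subset of $S\cap\{\operatorname{dist}(\cdot,\Lambda)>1\}$, where $\log W$ is subharmonic. By the maximum principle it would be open in $S$, and hence a compact Riemann surface in $\mathbb C^2$, which is impossible. Note that $|\operatorname{Im}z_0|\le1$.

*Step 3: comparison with the tangent line.* Write $z=z_0+\zeta\mathbf e+\zeta'\mathbf e'$ in an orthonormal basis with $\mathbf e$ tangent to $S$ at $z_0$. On $S$ define $\alpha\in[0,\pi/2]$ by $\cos\alpha=|\partial_{\zeta'}F|/|\nabla F|$. Then $\alpha(z_0)=0$. Where $\alpha<\pi/2$, the curve is locally a graph with $|d\zeta'/d\zeta|=\tan\alpha$. Put $\gamma=\beta/4$ and
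$$\Delta=\{|\zeta|\le R,\ |\zeta'|\le\gamma\},\qquad T=\{w\in\Lambda:\ |\zeta_w|\le R+1,\ |\zeta'_w|\le2\gamma\}.$$
From here on, implied constants depend only on $D,b,\beta,\Omega'$.

One of $\operatorname{Re}\mathbf e'$ and $\operatorname{Im}\mathbf e'$ has length at least $1/\sqrt2$. So $T$ lies within $2\sqrt2\gamma<\beta$ of a real line, and (IV.2) gives
$$\#\{w\in T:\ |\zeta_w-\zeta|\le t\}\le2D(t+1)+b\qquad(\zeta\in\mathbb C). \tag{IV.4}$$

Let $\Psi(\zeta)=\sum_{w\in T}\log^+|\zeta-\zeta_w|$. We claim that on $\Delta\setminus\Lambda$,
$$\sum_{w\in T}\log|z-w|=\log d_\Lambda(z)+\Psi(\zeta)+O(1). \tag{IV.5}$$
Since $\Lambda$ is separated and $\operatorname{dist}(\Delta,\Lambda\setminus T)\ge\gamma$, the negative terms on the left sum to $\log d_\Lambda+O(1)$. Moreover,
$$0\le\log^+|z-w|-\log^+|\zeta-\zeta_w|\le\max\{1,|\zeta-\zeta_w|\}^{-2},$$
and these errors sum to $O(1)$ by (IV.4). This proves (IV.5).

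On $Z\cap\Delta$ consider
$$u=\log|\omega|+K\log|\partial_{\zeta'}F|+\sum_{w\in T}\log|z-w| .$$
The last sum cancels the poles of $\omega$. Hence $e^u$ extends continuously to $Z\cap\Delta$ and vanishes off $S$, and $u$ is subharmonic on the part of $S$ interior to $\Delta$. Put $\psi(\zeta)=\Psi(\zeta)-\Omega'|\operatorname{Im}(\zeta\mathbf e)|$. Step 2 and (IV.5) give a constant $C_1=O(1)$ with
$$u\le\psi(\zeta)+K\log\cos\alpha+C_1,\qquad u(z_0)\ge\psi(0)-C_1. \tag{IV.6}$$

*Step 4: the maximum principle.* Let $H$ be harmonic in $|\zeta|<R$ with boundary values $\psi$. By (IV.4), $|\psi|\le B/2$ on this disc for some $B=B(R)>0$. Choose $K$ so large that $\cos\alpha>e^{-B/K}$ implies $\tan^2\alpha<\gamma^2/(BR^2)$. Define
$$v=u-H(\zeta)-C_1-\frac{B|\zeta'|^2}{\gamma^2}+\frac{|\zeta|^2}{R^2}.$$
By (IV.6), $v\le1$ on $Z\cap\partial\Delta$.

Suppose that $\max v>1$. The maximum is then attained at an interior point lying on $S$, and (IV.6) gives $\cos\alpha>e^{-B/K}$ there. Near that point $\zeta$ is a local coordinate, and the last two terms of $v$ have Laplacian
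$$4(R^{-2}-B\gamma^{-2}\tan^2\alpha)>0 .$$
This is impossible at a maximum. Hence $v(z_0)\le1$, and so $\psi(0)\le H(0)+O(1)$.

It remains to estimate the boundary mean $H(0)$. Write $\mathbf e=(r_1e^{i\phi_1},r_2e^{i\phi_2})$. Concavity of the square root gives $|\operatorname{Im}(e^{is}\mathbf e)|\ge\sum r_j^2|\sin(s+\phi_j)|$, whose mean is $2/\pi$. The boundary mean of each term of $\Psi$ is at most $\log R+O(1/R)$, and $|T|=O(R)$. Therefore, by (IV.4),
$$\frac{2\Omega'R}{\pi}\le\sum_{w\in T}(\log R-\log^+|\zeta_w|)+O(1)\le\int_1^R\frac{2D(t+1)+b}{t}\,dt+O(1).$$
The right side is $2DR+O(\log R)$, with a constant independent of $K$. Since $\Omega'>\pi D$, a large $R$ gives a contradiction. ∎

### C. Placing a measure with a gap on a curve

Let $m_\alpha(R)$ be the largest number of atoms of modulus at least $\alpha$ that a member of $\mathcal M(\Omega)$ has in a closed axis-parallel square of side $R$. Put
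$$\theta_\alpha=\limsup_{R\to\infty}\frac{m_\alpha(R)}{R^2},\qquad\theta(\Omega)=\sup_{\alpha>0}\theta_\alpha .$$

**Lemma IV.3.** *Let $0<\Omega<\Gamma$ and $\theta(\Omega)=0$. For every $\tau>0$, some nonzero $F\in PW_\tau$ vanishes on the support of a nonzero member of $\mathcal M(\Omega)$.*

*Proof.* Choose $\epsilon$ with $\Omega+3\epsilon<\Gamma$, and an even Schwartz function $\phi$ of bandwidth $\epsilon$ with $\phi(0)=1$. The constants $c,C$ below depend only on $\phi$. Multiplying by a translate of $\phi$, we obtain a nonzero measure with gap $\Omega+2\epsilon$ and rapidly decaying weights $a_w$, $w\in\Lambda$.

The sets $Y_s=\{w:|a_w|\ge e^{-s}\}$ have size $e^{o(s)}$. So for each large $t$ there is $s$ such that $Y_s\neq\emptyset$ and $Y:=Y_{s+t}$ satisfies $|Y|\le2|Y_s|$. Choose $I\subset Y_s$ with $|I|\ge c|Y|$, so widely separated that the matrix $(\phi(v-v'))_{v,v'\in I}$ is within $1/2$ of the identity. Consider the sequences
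$$b_w=a_w\sum_{v\in I}\lambda_v\phi(w-v),\qquad\lambda\in\mathbb C^I .$$
They have gap $\Omega+\epsilon$, and the Schur test gives
$$\|b\|_2\ge\tfrac12e^{-s}\|\lambda\|_2,\qquad\|b\|_{\ell^2(\Lambda\setminus Y)}\le Ce^{-s-t}\|\lambda\|_2 .$$

Let $\Pi$ be the orthogonal projection of $\ell^2(\Lambda)$ onto this $|I|$-dimensional space, and put $b^v=\Pi\delta_v\in\mathcal M(\Omega+\epsilon)$. Then
$$\sum_{v\in Y}\|b^v\|^2_{\ell^2(\Lambda\setminus Y)}\le\sum_{w\notin Y}\Pi_{ww}\le Ce^{-2t}|Y|.$$
For large $t$ it follows that $\sum_{v\in Y}\Pi_{vv}\ge c|Y|/2$. Since $\Pi_{vv}\le1$, there is $Y'\subset Y$ with $|Y'|\ge c|Y|/8$ such that
$$b^v_v\ge c/4,\qquad\|b^v\|^2_{\ell^2(\Lambda\setminus Y)}\le e^{-t}\qquad(v\in Y'). \tag{IV.7}$$

For any signs, $C^{-1}\sum_{v\in Y'}\pm\phi(\cdot-v)b^v$ belongs to $\mathcal M(\Omega)$. With independent random signs, its weight at each $v\in Y'$ has modulus at least $\alpha=c/(4C)$ with probability at least $1/2$. So every disc of radius $R$ contains at most $2m_\alpha(2R)=o(R^2)$ points of $Y'$. We can therefore fix $R$, independently of $t$, such that the discs of radius $R$ around $Y'$ cover an area greater than $8\pi|Y|/\tau^2$.

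Apply (IV.1) with $E$ spanned by the reproducing kernels at the points of $Y$. We obtain $v\in Y'$ and a unit vector $F\in PW_\tau$ that vanishes on $Y$, with $|F|^2\ge\tau^2/(8\pi)$ somewhere within distance $R$ of $v$.

Translate $v$ to the origin and let $t\to\infty$ along a subsequence. Both $F$ and $b^v$ have nonzero limits. By (IV.7), every atom of the limit measure is a limit of translated points of $Y$, so the limit function vanishes there. ∎

When $\theta>0$, a plain dimension count gives bandwidth of order $\sqrt\theta$. We need order $\theta/\Gamma$. We obtain it by imitating Cayley–Bacharach duality: multiples of a measure with an almost maximal gap still have a large gap, and there is little room for such measures.

For finite $Y\in\mathcal K$, let $G_S=\big(\int_Se^{i\xi\cdot(w-w')}d\xi\big)_{w,w'\in Y}$.

**Lemma IV.4.** *The following statements hold uniformly in $Y$.*

*(a) If $\Omega>\Gamma$, then $G_{\Omega U}\ge cI$ for some $c>0$.*

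*(b) If $U$ is the square and $0<\Omega<\Gamma$, there is $\eta>0$ such that $G_{\Omega U}$ has at most $2(1-\Omega/\Gamma)|Y|$ eigenvalues below $\eta$.*

*Proof.* (a) Write $\Omega=\Gamma+2\epsilon$. There is $A$ such that $\max|b_w|\le A\|\hat b\|_{L^2((\Gamma+\epsilon)U)}$ for all measures $b$ on finite members of $\mathcal K$. Otherwise normalized counterexamples, centered at their largest atoms, would have a nonzero limit in $\mathcal M(\Gamma+\epsilon)$.

Given $a\in\mathbb C^Y$, apply this bound to $\phi(\cdot-v)a$, where $\phi$ is a Schwartz function of bandwidth $\epsilon$ with $\phi(0)=1$. By Plancherel–Pólya in the variable $v$,
$$\sum_{v\in Y}\big|\widehat{\phi(\cdot-v)a}(\xi)\big|^2\le C\int|\hat a(\xi-\xi')\hat\phi(\xi')|^2d\xi' .$$
Integrating over $(\Gamma+\epsilon)U$ gives $\|a\|_2^2\le C\|\hat a\|^2_{L^2(\Omega U)}$.

(b) Put $\Phi(s,t)=\log\det(I+\eta^{-1}G_{[0,s]\times[0,t]})$. For matrices $A_0>0$ and $A_1,A_2\ge0$,
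$$\det(A_0+A_1+A_2)\det A_0\le\det(A_0+A_1)\det(A_0+A_2),$$
because $\det(I+A_2^{1/2}A_0^{-1}A_2^{1/2})$ decreases as $A_0$ increases. Translating $S$ conjugates $G_S$ by a unitary matrix. Splitting $[0,s+\sigma]$ at $\sigma$ and $s$ therefore gives
$$\Phi(s+\sigma,t)+\Phi(s-\sigma,t)\le2\Phi(s,t).$$
So $\Phi$ is concave in each variable. It vanishes when $st=0$, and hence $\Phi(\lambda s,\lambda s)\ge\lambda^2\Phi(s,s)$ for $0<\lambda<1$.

Take $\Omega'>\Gamma$ so close to $\Gamma$ that $\lambda=\Omega/\Omega'$ satisfies $1-\lambda^2<2(1-\Omega/\Gamma)$. If $m$ eigenvalues of $G_{\Omega U}$ are below $\eta$, then (a) and Bessel's inequality give
$$(|Y|-m)\log(1+C/\eta)+m\log2\ge\lambda^2|Y|\log(c/\eta).$$
Thus $m/|Y|\le1-\lambda^2+o(1)$ as $\eta\to0$. ∎

**Lemma IV.5.** *Let $U$ be the square, $0<\epsilon<\Gamma$ and $\theta=\theta(\Gamma-\epsilon)>0$. Put $\tau=\max\{\epsilon,1000\,\theta/\Gamma\}$. There are $\mu\in\mathcal M(\Gamma-\epsilon)$ and a nonzero $F\in PW_\tau$ vanishing on its support, with the following property. For a sequence $R_j\to\infty$, the measure $\mu$ has at least $\theta R_j^2/4$ atoms in $[-R_j/2,R_j/2]^2$.*

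*Proof.* Fix $\alpha$ with $\theta_\alpha\ge\theta/2$, and call atoms of modulus at least $\alpha$ *large*. Choose $R_j\to\infty$, $j\ge1$, with $m_\alpha(R_j)\le(1+2^{-j-4})\theta_\alpha R_j^2$.

Fix a small $\eta>0$ and an integer $J$. There are arbitrarily large squares $Q$, and measures $\mu=\sum a_w\delta_w\in\mathcal M(\Gamma-\epsilon)$, with $(\theta_\alpha+o(1))|Q|$ large atoms in $Q$.

For $x\in Q$, count the large atoms in the square of side $R_j$ centered at $x$. The mean count is at least $(1-o(1))\theta_\alpha R_j^2$. Apply Markov's inequality to its deficit from $(1+2^{-j-4})\theta_\alpha R_j^2$. The count is at least $\theta_\alpha R_j^2/2$ outside a fraction $2^{-j-3}+o(1)$ of $Q$. Hence, outside a fraction $1/8+o(1)$, this holds for all $j\le J$ and also $\operatorname{dist}(x,\partial Q)\ge J$.

Consider the map $F\mapsto(F(w)a_w)_{w\in Q}$ on $PW_\tau$. Let $E$ be the span of its right singular vectors with singular values at least $\eta$. Put
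$$Y=\{w\in2Q:\ |a_w|\ge\eta^2\},$$
where $2Q$ is the concentric double of $Q$. Then $|Y|\le5\theta|Q|$ for large $Q$.

Let $\chi$ be the convolution of the indicator of $\frac32Q$ with a fixed Schwartz probability density of bandwidth $\tau$. For large $Q$ we have $\chi\ge1/2$ on $Q$ and $\chi\le\eta^2$ outside $2Q$. For $F\in E$, the measure $b=\chi F\mu$ satisfies
$$\|b\|_2\ge\tfrac12\eta\|F\|_2,\qquad\|b\|_{\ell^2(Y^c)}\le C_\tau\eta^2\|F\|_2 .$$
So $F\mapsto b|_Y$ is injective on $E$ when $\eta$ is small.

If $3\tau<\Gamma$, then $b$ has gap $\Gamma-3\tau$. By Bessel's inequality, $b|_Y$ has Rayleigh quotient $O(\eta^2)$ for $G_{(\Gamma-3\tau)U}$. For small $\eta$, Lemma IV.4(b) gives
$$\dim E\le\frac{6\tau}{\Gamma}|Y|\le\frac{30\,\tau\theta}{\Gamma}|Q|.$$
If $3\tau\ge\Gamma$, the same bound follows from injectivity alone.

The exceptional set in (IV.1) thus has area at most $240\pi\theta|Q|/(\tau\Gamma)<0.76\,|Q|$. Since $0.76+1/8<1$, some $x\in Q$ avoids both exceptional sets. The function $F$ given by (IV.1) satisfies $|F(w)a_w|\le\eta$ for all $w\in Q$. Translate $x$ to the origin and take a subsequential limit as $\eta\to0$ and $J\to\infty$. ∎

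### D. Proof of Theorem IV.1

(b) Sparsity gives $\theta(\Omega)=0$ for every $\Omega$. If $\pi\mathcal D_1<\Omega<\Gamma$, Lemmas IV.2 and IV.3 contradict each other.

(a) We may assume that $\Gamma>2\pi\mathcal D\ge2\pi\mathcal D_1$. Let $\tau_0$ be given by Lemma IV.2 for $\Omega=\Gamma/2$, and put $\epsilon=\min\{\tau_0,\Gamma/2\}$. Lemmas IV.2 and IV.3 force $\theta=\theta(\Gamma-\epsilon)>0$. Take $\mu,F,\tau$ from Lemma IV.5. Lemma IV.2 forces $\tau>\tau_0$, so
$$\tau=1000\,\theta/\Gamma .$$
Passing to a real or imaginary part, we may assume that $F$ is real on $\mathbb R^2$.

Let $R=R_j$ and $\sigma=e^{-\tau R}$. The set $\{|x|\le R:|F(x)|<2\sigma\}$ has area $o(R^2)$. To see this, fix a point where $F\ne0$. On each line through it, $F$ is bounded, nonzero and of exponential type, so [19]
$$\int\frac{\log^-|F|}{1+s^2}\,ds<\infty .$$
The set therefore meets each such line in length $o(R)$. Dominated convergence in polar coordinates gives the claim.

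Let $h$ be the Taylor polynomial of $F$ at the origin of degree $k=\lceil10\tau R\rceil$. For large $R$ and $|x|\le R$,
$$|F-h|\le C\frac{(\tau R)^{k+1}}{(k+1)!}<\sigma .$$
Fix $\beta<1/2$, and let $w$ be an atom of $\mu$ in $[-R/2,R/2]^2$. Then $|h(w)|<\sigma$. If the curve $\{h^2=\sigma^2\}$ misses the disc of radius $\beta$ around $w$, then $|F|<2\sigma$ throughout that disc. The discs are disjoint, so this happens for only $o(R^2)$ atoms.

Hence a curve of degree at most $2k$ passes within $\beta$ of at least $(\theta/4-o(1))R^2$ points in a disc of radius $R$. It follows that
$$\mathcal D\ge\frac{\theta}{160\,\tau}=\frac{\Gamma}{160000}.\qquad∎$$

### E. The upper bounds

Consider the following weakening of (II.3), required for all large $L$ and all $a\in\mathbb R^{X_L}$:
$$\max|a_w|\le A\Big\|\sum a_w\delta_w\Big\|_N. \tag{IV.8}$$
For $\epsilon>0$ and $m=\lfloor\epsilon L\rfloor$, define the window
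$$\chi_w(x)=\left(\frac{\sin((m+\frac12)\rho(x,w))}{(2m+1)\sin(\rho(x,w)/2)}\right)^4\in V_{4m}.$$
It equals $1$ at $w$ and is bounded by $C_\epsilon(1+L\rho(x,w))^{-4}$.

**Lemma IV.6.** *If $U$ is the disc and $\Omega>\Gamma$, then (IV.8) holds. Whenever (IV.8) holds at $\Omega$, we have $\Omega_0\le\Omega$ and $\Omega_+\le2\Omega$.*

*Proof.* Suppose that (IV.8) fails. Along a sequence $L\to\infty$ there are measures on $X_L$ with largest weight $1$ and $\|\cdot\|_N\to0$. Rotate a largest atom $w$ to the north pole. For $0<|\xi|<\Omega-4\epsilon$, test against the real and imaginary parts of
$$\chi_w(x)\big(x_3+i\,\xi\cdot(x_1,x_2)/|\xi|\big)^{\lfloor L|\xi|\rfloor}.$$
These polynomials have degree at most $N$ and are dominated by $\chi_w$. In the chart variable $u$ they converge locally uniformly to $\big(\sin(\epsilon|u|)/(\epsilon|u|)\big)^4e^{i\xi\cdot u}$. A subsequential limit of the windowed measures is therefore a nonzero member of $\mathcal M(\Omega-4\epsilon)$. Since $\epsilon$ is arbitrary, $\Omega\le\Gamma$.

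Now assume (IV.8). The Hahn–Banach theorem gives uniformly bounded Lagrange polynomials for $X_L$. Multiplying them by the windows gives Lagrange polynomials $\ell_w$ of degree at most $(\Omega+4\epsilon)L$, with
$$|\ell_w(x)|\le C(1+L\rho(x,w))^{-4}.$$
By separation, $\sum_w|\ell_w|^{3/4}\le C$. The sums $\sum\pm\ell_w$ are therefore bounded, which proves $\Omega_0\le\Omega$.

As in Prony-type arguments [4], we form a nonnegative certificate:
$$q=\Big(1-\sum_w\ell_w\Big)^2+L^2\sum_w(1-x\cdot w)\,\ell_w^2. \tag{IV.9}$$
It is uniformly bounded and vanishes on $X_L$. At each point, either the first term is at least $1/4$, or $\sum|\ell_w|\ge1/2$ and hence $\max|\ell_w|\ge c$. In both cases $q\ge cd^2$. Thus
$$\int d^2\,dg\le C\langle g-f,q\rangle .$$

For signs $s_w$, put $p=\sum s_w\ell_w^2\,(1-2\nabla\ell_w(w)\cdot x)$, where $\nabla$ is the tangential gradient. This polynomial is uniformly bounded, with $p(w)=s_w$ and $\nabla p(w)=0$. Bernstein's inequality gives $|p-\sum s_w1_{B_w}|\le Cd^2$. With suitable signs,
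$$\sum_w|g(B_w)-c_w|\le\langle g-f,p\rangle+C\int d^2\,dg .$$
Both $p$ and $q$ have degree at most $2(\Omega+4\epsilon)L+1$. Hence $\Omega_+\le2\Omega$. ∎

By definition $\Omega_0\le\Omega_+$. Since (II.3) implies (IV.8), the lemma gives $\Omega_+\le2\Omega_0$. It also gives
$$\Omega_0\le\Gamma_{\rm disc}\le\sqrt2\,\Gamma_{\rm square}.$$
Theorem IV.1 now yields the upper bounds in Theorems III.2 and III.3.

### F. The lower bounds

*Curves.* Assume (II.3) at $\Omega$, and take $\beta\le\min\{1,1/(4A\Omega)\}$. Suppose that $n$ points of $X_L\cap B(x,t/L)$ lie within $\beta/L$ of a curve of degree $k$. Move each to a nearest point of the curve. By Bernstein's inequality, any sign interpolant $p$ changes by at most $1/4$.

In normal coordinates at $x$, the Taylor polynomial of $p$ of degree $m=\lceil3\Omega t\rceil$ has error at most
$$A\frac{(\Omega(t+2))^{m+1}}{(m+1)!}$$
on $B(x,(t+2)/L)$. This tends to zero as $t\to\infty$. For fixed $t$, normal coordinates dilated by $L$ differ from chart coordinates by $o(1)$ as $L\to\infty$.

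So for large $t$, and then large $L$, planar polynomials of degree at most $m$ realize every sign pattern on the moved points. Their restrictions to these points thus span a space of dimension $n$. On a plane curve of degree at most $k$, that dimension is at most $k(m+1)$. Hence $\mathcal D\le3\Omega/2$, which completes the proof of Theorem III.2.

*Great circles.* We first bound oscillations. Let $Q$ be a real function on $\mathbb R$, bounded by $A'$, with spectrum in $[-\Omega,\Omega]$. Suppose that it alternates in sign, with modulus at least $1/16$, at $M$ points of $[-t-2,t+2]$. Then for every $\epsilon>0$ there is $T=T(A',\epsilon)$ such that
$$M-1\le\frac{2(\Omega+\epsilon)(t+T)}{\pi}. \tag{IV.10}$$

To prove this, let $\chi$ be the convolution of $1_{[-t-T,t+T]}$ with a Schwartz probability density of spectrum in $[-\epsilon,\epsilon]$. Its translates by multiples of $2(t+T)$ sum to one. The periodization of $Q\chi$ therefore differs from $Q$ by at most $2A'(1-\chi)$, which is below $1/16$ on $[-t-2,t+2]$ for large $T$. This periodization is a nonzero trigonometric polynomial of degree at most $(\Omega+\epsilon)(t+T)/\pi$. It has at least $M-1$ zeros in a period, and (IV.10) follows.

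Now let $n$ points of $X_L\cap B(x,t/L)$ lie within $\beta/L$ of a great circle. Parametrize the circle by $L$ times arclength. The nearest points on it have parameters $s_1<\dots<s_n$, which we may place in $[-t-1,t+1]$. Their gaps are at least $1-2\beta$.

Under oracle stability, interpolate alternating signs at the $n$ points and restrict to the circle. For small $\beta$, (IV.10) applies with $M=n$. This gives $\Omega\ge\pi\mathcal D_1$.

Under stability, let $h$ be any finite signed measure that is nonnegative off $X_L$. It has the form $g-f$, so (II.2) gives $\int d^2\,dh\le A\|h\|_N$. The minimax theorem, applied to the compact ball $\{q\in V_N:\|q\|_\infty\le A\}$, gives a single $q$ in this ball with $\int(q-d^2)\,dh\ge0$ for all such $h$. Thus $q\ge d^2$ everywhere and $q=0$ on $X_L$. On the circle,
$$q(s_i)\le A\Omega\beta,\qquad q(s_i+\tfrac12)\ge(\tfrac12-\beta)^2 .$$
For small $\beta$, (IV.10) applies to $q-1/8$ with $M=2n$. This gives $\Omega\ge2\pi\mathcal D_1$ and completes the proof of Theorem III.3. ∎

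*Proof of Corollary III.4.* We use the product argument of [6], [1]. Let $\mathcal H$ be the set where $g-f<0$. It is contained in the support of $f$. Form (IV.9) for each $\mathcal H\cap X_L^i$, and let $q$ be the product. For small $\epsilon$ and large $L$, it lies in $V_N$.

The polynomial $q$ is uniformly bounded and vanishes on $\mathcal H$. On the rest of the grid it is at least $2\alpha$, where $\alpha=c(L/L')^{2r}$. Hence
$$\alpha\|g-f\|_{\ell_1}\le\langle g-f,q-\alpha\rangle\le C\delta .\qquad∎$$

## V. Examples

*Counting in caps cannot locate the threshold.* Fix $\lambda\in[-1,1]$. For $0\le j\le L$, place a Dirac at longitude $2j/L$ and latitude $\max\{\sin j,\lambda\}/L$. These families are sparse, and their counts in caps centered on the equator agree up to a bounded error.

The integers are equidistributed modulo $2\pi$. In the planar limits, the horizontal line at height $\lambda$ therefore carries a fraction $1/2+(\arcsin\lambda)/\pi$ of the points. No other line carries a larger fraction as $\beta\to0$. Indeed, a nearly horizontal line is almost constant on long blocks, and any steeper line leaves the band after a bounded distance. Theorem III.3 gives
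$$\Omega_+=\frac\pi2+\arcsin\lambda .$$
The critical SRF thus ranges from $1/\pi$ to infinity. At large SRF, none of these supports satisfies the hypothesis of Theorem II.1 for any $r\le N$.

*Curves of higher degree are needed at positive density.* For small $\kappa$, the planar set $\cos\kappa u_1+\cos\kappa u_2=1$ is a periodic array of strictly convex ovals. Place on the order of $1/\kappa$ points on each oval, periodically and $2$-separated. Transfer the part within distance $\sqrt L$ of the origin to the sphere by a chart.

The areal density is $O(\kappa)$. A sufficiently thin strip contains at most two points of each oval, so $\mathcal D_1=O(\kappa)$. However, a Taylor polynomial of degree $O(\kappa t)$ defines a curve that passes exponentially close to all the points in a disc of radius $t$, and there are on the order of $\kappa t^2$ of them. So $\mathcal D$, and hence $\Omega_+$, is bounded below independently of $\kappa$. Sparsity in Theorem III.3 therefore cannot be replaced by a small positive density.

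## VI. Conclusion

The bandwidth needed to recover a positive signal on the sphere is determined, up to an absolute constant, by the density of its support along algebraic curves. For sparse signals it is determined exactly by the density along great circles.

Explicit stability constants, the best constant in Theorem III.2, and the extension of both theorems to higher-dimensional spheres are left for future work.
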